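# Training Dynamics and Generalization Error of Linear Networks under Arbitrary Covariance Structure: A Dimension-Free Reduction for All Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Input anisotropy shapes the whole training trajectory of a linear network. For two layers and a spiked population covariance, Watanabe, Karakida and Teramae proved that gradient flow from an initialization of small scale $s$ stays within $Cs$ of a two-variable system, where $C$ depends on the problem. We prove such a reduction for every depth, every positive semidefinite covariance and every initialization. Up to a change of clock and rotations of the hidden layers, a depth-$L$ network with one output stays forever within $C_Ls$ of a single trajectory, which is determined by one scalar equation. The constant depends only on the depth. In physical time the error is at most $C_L\chi^{1-1/L}s$, where $\chi$ measures the misalignment of the target with the leading principal directions, and this power of $\chi$ is optimal. As an application, we determine the generalization error of a two-layer network uniformly over training time when dimension, width and sample size grow proportionally, including at the interpolation threshold.

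## 1 Introduction

Linear networks separate the effect of a layered parameterization from that of a nonlinear activation. On whitened inputs their training equations can often be solved exactly. On anisotropic inputs, a common simplification is to assume balanced weights of rank one. A random initialization satisfies neither condition, so one needs to know how large the resulting error is and whether it accumulates.

Watanabe et al. (2026a, Theorem 3.3) answered this question for two layers and a covariance with one spike. They showed that the weights follow a planar system up to an error $Cs$ at all times. Their theorem concerns fixed dimension, infinitely many samples and sufficiently small $s$. Its proof uses the trace of the covariance near the origin and the smallest eigenvalue at late times. It therefore does not cover the high-dimensional regime in which they study generalization. They list deeper networks, richer spectra, and a common treatment of dynamics and generalization as open directions.

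This paper addresses all three. The main obstacle is the absence of a spectral gap. Without one, training passes through arbitrarily many timescales, and the imbalance between the layers perturbs the flow on each of them. We show that these perturbations do not add up.

We make the following contributions.

- We prove a reduction with error $C_Ls$ for all times, all covariances and all depths. There is no condition on the dimension, the widths or the scale $s$ (Theorem 3.3).
- We find the optimal dependence of the error on the data in physical time (Theorem 3.3 and Proposition 3.4). For two layers we identify the delay and the hidden direction, and obtain the theorem of Watanabe et al. (2026a) with a dimension-free constant (Theorem 3.5 and Corollary 3.6).
- We derive the entire generalization curve in the proportional limit (Theorem 4.1).

### 1.1 Related Work

Balanced dynamics go back to Saxe et al. (2014) and Arora et al. (2018), and the rank-one equations appear in Advani et al. (2020) and Atanasov et al. (2022). Their interpretation as a time-warped mirror flow is developed by Azulay et al. (2021), Kunin et al. (2024) and Vega et al. (2026). Ji and Telgarsky (2019) and Marion and Chizat (2024) deduce approximate rank-one structure from the conservation laws. We build on these ideas.

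Li et al. (2021), Jacot et al. (2021) and Kumar and Haupt (2025) show that trajectories leaving the origin converge to a limiting path as $s\to0$. They treat more general models, but fix the problem and compare trajectories on bounded time windows.

The closest later work is Watanabe et al. (2026b). They use the rescaled predictor that we call $w$, and the perturbative equation in Lemma 3.2 is essentially theirs. For power-law spectra and Gaussian initialization, they determine the predictor norm and the loss up to constant factors. We control the weights themselves, with an additive error, for every spectrum.

In the proportional limit, Bodin and Macris (2022) compute learning curves when one layer is trained. Bordelon and Pehlevan (2025) describe deep linear networks by dynamical mean-field theory. Martin et al. (2026) analyze two layers with whitened inputs and a structured initialization.

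Our proof adapts three existing tools: a Caccioppoli-type energy inequality, the relative entropy method (Dafermos, 1979), and the monotonicity of least-squares mirror flow in the inverse-covariance metric (see Berthier and Pillaud-Vivien, 2026). The new step is to tune a regularized metric to the final time and restart the comparison at a suitable earlier time.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $L$.

### 2.1 Data model

Let $\Sigma\succeq0$ be a $d\times d$ input covariance, and let $b\ne0$ be an input-output correlation vector in the range of $\Sigma$. Population and empirical moments are both allowed, with arbitrary labels. The minimum-norm least-squares solution is $\beta_\circ=\Sigma^+b$. Define

$$\chi=\frac{\|\Sigma\|\,|\beta_\circ|}{|b|},\qquad \kappa=\|\Sigma\|\,\|\Sigma^+\|.$$

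Then $1\le\chi\le\kappa$, and $\chi$ can stay bounded while $\kappa$ diverges.

The spiked model has covariance $\Sigma_\star=\sigma^2(I+\rho\mu\mu^\top)$ and labels $y=\beta^\top x$, where $|\mu|=|\beta|=1$ and $A=\mu^\top\beta\ge0$. Its population moments satisfy $\chi\le\min\{1+\rho,1/A\}$.

### 2.2 Linear network

Let $L\ge2$ and $p=L-1$. The weights are $\mathbf W=(W_1,\dots,W_L)$, with $W_j\in\mathbb R^{m_j\times m_{j-1}}$, $m_0=d$ and $m_L=1$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. The predictor is $\theta=W_{L:1}^\top$. Gradient flow on $\mathcal L=\frac12\theta^\top\Sigma\theta-b^\top\theta$ reads

$$\dot W_j=W_{L:j+1}^\top\,g^\top\,W_{j-1:1}^\top,\qquad g=b-\Sigma\theta. \tag{1}$$

Solutions are global because $\mathcal L$ is bounded below. An initialization has *scale* $s>0$ if $\|W_j(0)\|\le s$ for every $j$.

Let $\Phi(x)=|x|^{L+1}/(L+1)$ and $H=\nabla^2\Phi$. The *state* $w$ of the network is defined by $\theta=\nabla\Phi(w)=|w|^pw$. A *rank-one network with state $x$* has the form

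$$W_1=r_1x^\top,\qquad W_j=|x|\,r_jr_{j-1}^\top\quad(2\le j\le L),$$

with unit vectors $r_j$ and $r_L=1$. Under (1), such a network keeps its vectors $r_j$, and its state obeys $\dot w=|w|^pg$. We define $\operatorname{dist}(\mathbf W,x)$ as the minimum of $\max_j\|W_j-\widetilde W_j\|$ over rank-one networks $\widetilde{\mathbf W}$ with state $x$.

## 3 Learning Dynamics in Linear Networks under Arbitrary Covariance

### 3.1 The Reference Trajectory

In the clock $du=|w|^p\,dt$, the rank-one dynamics can start at the origin. Primes denote derivatives in $u$. The *reference trajectory* is the solution of

$$\bar w'=\bar g:=b-\Sigma\bar\theta,\qquad \bar\theta=|\bar w|^p\bar w,\qquad \bar w(0)=0. \tag{2}$$

It is determined by its norm $N(u)=|\bar w(u)|$. Set

$$\phi_\lambda(u)=\int_0^u\exp\Big(-\lambda\int_y^uN^p\Big)dy,\qquad \psi_\lambda=\phi_\lambda'=1-\lambda N^p\phi_\lambda. \tag{3}$$

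Take any $\beta$ with $\Sigma\beta=b$, and let $\nu$ be its spectral measure with respect to $\Sigma$. Then $\bar w=\phi_\Sigma b$ and $\beta-\bar\theta=\psi_\Sigma\beta$. Moreover, $N$ is the unique continuous nonnegative solution of the scalar equation

$$N(u)^2=\int\lambda^2\phi_\lambda(u)^2\,d\nu(\lambda). \tag{4}$$

**Proposition 3.1.** *The following hold for $u>0$ and $\lambda\ge0$.*

(a) *$N$ is strictly increasing, and $N(u)/u$ is nonincreasing.*

(b) *We have*

$$\frac{u}{1+\lambda uN^p}\le\phi_\lambda\le\min\Big\{u,\frac{L}{\lambda N^p}\Big\},\qquad u|\psi_\lambda|\le L^2\phi_\lambda,\qquad u|\bar g|\le L^2N.$$

(c) *There is a decreasing threshold $\lambda_*(u)$ such that $\psi_\lambda(u)$ has the sign of $\lambda_*(u)-\lambda$.*

(d) *As $u\to\infty$, $\bar\theta\to\beta_\circ$ and $N\uparrow|\beta_\circ|^{1/L}$.*

Appendix A contains the proof.

To return to physical time, let $\mathcal T$ be an antiderivative of $N^{-p}$. It maps $(0,\infty)$ bijectively onto $\mathbb R$. Put $\omega(t)=\bar w(\mathcal T^{-1}(t))$ and $\omega(-\infty)=0$. For $L=2$ we choose

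$$\mathcal T(u)=\frac{\log(|b|u)}{|b|}+\int_0^u\Big(\frac1{N(y)}-\frac1{|b|y}\Big)dy. \tag{5}$$

By (b), the integrand lies in $[0,\|\Sigma\|y]$. Hence $|\omega(t)|\sim e^{|b|t}$ as $t\to-\infty$.

### 3.2 Theoretical Analysis

#### 3.2.1 Dimensionality Reduction to a Scalar Equation

The conservation laws keep the network close to rank one.

**Lemma 3.2.** *For an initialization of scale $s$, at all times and for every $x\in\mathbb R^d$,*

$$c|w-x|\le\operatorname{dist}(\mathbf W,x)\le|w-x|+Cs.$$

*Whenever $|w|^2\ge4Ls^2$,*

$$\dot w=|w|^p(g+f),\qquad |f|\le C\frac{s^2}{|w|^2}|g|. \tag{6}$$

The proof is in Appendix B.1. Integrating the bound on $f$ does not give a uniform estimate. Doing so brings in the length of the training path, which admits no bound independent of the dimension and condition number even for linear regression (Gupta et al., 2021). Our main theorem avoids this loss.

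**Theorem 3.3.** *For each $L\ge2$ there is a constant $C_L$ with the following property. Take any dimension, any widths, any $(\Sigma,b)$ as in Section 2.1, any $s>0$, and any initialization of scale $s$.*

(i) *There is $t_0\in(0,\infty]$ such that the clock $u(t)=\int_{\min(t,t_0)}^t|w|^p$ satisfies*

$$\operatorname{dist}\big(\mathbf W(t),\bar w(u(t))\big)\le C_L\,s\qquad\text{for all }t\ge0.$$

(ii) *There is a delay $T\in(-\infty,\infty]$, finite exactly when $t_0$ is finite, such that*

$$\operatorname{dist}\big(\mathbf W(t),\omega(t-T)\big)\le C_L\,\chi^{1-1/L}\,s\qquad\text{for all }t\ge0.$$

(iii) *The delay is finite if $C_Ls<|\beta_\circ|^{1/L}$ and the loss is at some time below that of the zero predictor.*

The proof occupies Appendices B.2 and B.3. The value $T=\infty$ has to be allowed, since the theorem covers initializations that never leave the vicinity of the origin.

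The order $s$ in (i) is optimal, as one sees at $t=0$ when $W_1(0)$ has two singular values equal to $s$. The factor in (ii) is optimal too.

**Proposition 3.4.** *Let $L\ge2$ and $X\ge1$. For every sufficiently small $s$, there are a spiked problem in $\mathbb R^2$ with $X\le\chi\le2X$ and an initialization of scale $s$ such that*

$$\inf_T\ \sup_{t\ge0}\ \operatorname{dist}\big(\mathbf W(t),\omega(t-T)\big)\ge c_L\,\chi^{1-1/L}\,s.$$

Appendix B.4 gives the construction.

#### 3.2.2 Explicit Delay and Direction for Two Layers

For $L=2$, write $W=W_1$ and $a=W_2^\top$. Following Watanabe et al. (2026a), consider the growing mode of the linearization at the origin:

$$q_0=\frac12\Big(a(0)+W(0)\frac b{|b|}\Big),\qquad \hat r=\frac{q_0}{|q_0|}.$$

**Theorem 3.5.** *Let $L=2$ and $\eta\in(0,1]$. There are $c_\eta,C_\eta>0$, depending only on $\eta$, such that the following hold for every initialization of scale $s$ with $|q_0|\ge\eta s$. Put $T=|b|^{-1}\log(1/|q_0|)$.*

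(i) *If $s\le c_\eta\sqrt{|b|/\|\Sigma\|}$, then $\operatorname{dist}(\mathbf W(t),\omega(t-T))\le C_\eta\sqrt\chi\,s$ for all $t\ge0$.*

(ii) *If $s(1+\log\kappa)\le c_\eta\sqrt{|b|/\|\Sigma\|}$, then for all $t\ge0$,*

$$\big|a(t)-|\omega(t-T)|\,\hat r\big|+\big\|W(t)-\hat r\,\omega(t-T)^\top\big\|\le C_\eta\sqrt\chi\,s.$$

The proof is in Appendix C.

**Corollary 3.6.** *For the population spiked model, under the hypotheses of Theorem 3.5(ii), the conclusion of Theorem 3.3 of Watanabe et al. (2026a) holds with the constant $C_\eta\min\{1+\rho,1/A\}^{1/2}$.*

*Proof.* Their two-variable solution describes a rank-one network with hidden direction $\hat r$. Their initial condition gives this network the same $q_0$. Its initial state has norm $|q_0|+y^2/(4|q_0|)$ for some $|y|\le s$, so its scale is at most $(1+1/(4\eta))s$. Apply Theorem 3.5(ii) to both networks, adjust the constants, and use the triangle inequality. ∎

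#### 3.2.3 Two-Phase Learning Dynamics

**Early Phase.** While $\|\Sigma\|uN^p\ll1$, Proposition 3.1(b) gives $\bar w\approx ub$. The weights therefore grow along the input-output correlation until their size is of order $(|b|/\|\Sigma\|)^{1/L}$.

**Later Phase.** By (b), each spectral coordinate of $\bar\theta$ stays within a factor $L+1$ of that of ridge regression with penalty $1/(uN^p)$. By (c), the coordinates with $\lambda>\lambda_*(u)$ have overshot their targets, while those with $\lambda<\lambda_*(u)$ have not reached them. The single turn seen for a spiked covariance thus becomes a front that moves down the spectrum.

## 4 Generalization Error under Spiked Covariance Model

Because the preceding bounds do not involve the dimension, they apply to sample covariances in the proportional limit.

Draw $n$ independent inputs from $\mathcal N(0,\Sigma_\star)$ with labels $\beta^\top x_i$, keeping $\sigma,\rho,A$ fixed. Train a two-layer network of width $m$ on the empirical moments. Initialize it independently of the data, with independent entries $W_{ij}\sim\mathcal N(0,s^2/d)$ and $a_i\sim\mathcal N(0,s^2/m)$. Assume $d/n\to\gamma\in(0,\infty)$ and $m/d\to\gamma'\in(0,\infty)$. The generalization error is

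$$\mathcal R_n(t)=(\theta(t)-\beta)^\top\Sigma_\star(\theta(t)-\beta).$$

For $z>0$, let $Q=Q(z)>0$ solve $1=z/Q+\gamma\sigma^2/(Q+\sigma^2)$. Define probability measures $\nu_\parallel$ and $\nu_\perp$ by

$$\int\frac{z\,d\nu_\parallel(\lambda)}{z+\lambda}=\frac Q{Q+\sigma^2(1+\rho)},\qquad \int\frac{z\,d\nu_\perp(\lambda)}{z+\lambda}=\frac Q{Q+\sigma^2}. \tag{7}$$

Put $\nu=A^2\nu_\parallel+(1-A^2)\nu_\perp$. Expanding (7) at $z=\infty$ gives

$$b_\infty^2:=\int\lambda^2d\nu=\sigma^4\big[1+(2\rho+\rho^2)A^2+\gamma(1+\rho A^2)\big].$$

Define $N$, $\psi$ and $\mathcal T$ from this $\nu$ by (3)–(5), with $p=1$ and $|b|=b_\infty$.

**Theorem 4.1.** *With $\psi_\lambda$ evaluated at $u=\mathcal T^{-1}(t)$, let*

$$\mathcal R(t)=\sigma^2\int\psi_\lambda^2\,d\nu+\sigma^2\rho A^2\Big(\int\psi_\lambda\,d\nu_\parallel\Big)^2,\qquad T_s=\frac1{b_\infty}\log\frac2{s\sqrt{1+\gamma'}}.$$

*There are $s_0,C>0$, depending only on $\sigma,\rho,\gamma,\gamma'$, such that for each $0<s\le s_0$, almost surely,*

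$$\limsup_{n\to\infty}\ \sup_{t\ge0}\ |\mathcal R_n(t)-\mathcal R(t-T_s)|\le Cs.$$

*Proof sketch.* The empirical value of $\chi$ stays bounded, even at $\gamma=1$, where $\kappa$ diverges. Theorem 3.5(i) then replaces the network by its reference trajectory. That trajectory depends continuously on spectral measures whose limits are given by (7). Appendix D gives the full argument.

For $\gamma>1$, we have $\nu_\perp(\{0\})=1-1/\gamma$ and $\nu_\parallel(\{0\})=(\gamma-1)/(\gamma+\rho)$. Since $\psi_\lambda\to\mathbf 1_{\{\lambda=0\}}$,

$$\mathcal R(\infty)=\sigma^2\Big(1-\frac1\gamma\Big)\Big[1-A^2+\frac{(1+\rho)A^2}{(1+\rho/\gamma)^2}\Big].$$

Thus the formula of Watanabe et al. (2026a, Theorem 4.1) is the endpoint of the curve. The term containing $\gamma$ in $b_\infty^2$ also shows that a smaller sample raises the rate of escape from the origin.

## 5 Discussion and Conclusion

We have shown that the rank-one description of a linear network with one output is accurate to the order of the initialization, whatever the data. The spectrum affects the accuracy only through the timing, and there only through $\chi$. This uniformity lets one analysis cover both training dynamics and high-dimensional generalization.

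Some limitations remain. We have not optimized the dependence of $C_L$ on depth. For $L\ge3$ we give a sufficient condition for a finite delay but no formula for it. We do not know whether the factor $\log\kappa$ in the hypothesis of Theorem 3.5(ii) is necessary. It is used only to keep the hidden direction fixed. Finally, vector outputs, finite step sizes and nonlinear activations lie outside the present argument.

## References

- M. Advani, A. Saxe, H. Sompolinsky (2020). High-dimensional dynamics of generalization error in neural networks. *Neural Networks* 132.
- S. Arora, N. Cohen, E. Hazan (2018). On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*.
- A. Atanasov, B. Bordelon, C. Pehlevan (2022). Neural networks as kernel learners: The silent alignment effect. *ICLR*.
- S. Azulay et al. (2021). On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*.
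- Z. Bai, Y. Yin (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.
- R. Berthier, L. Pillaud-Vivien (2026). Incremental learning in mirror flows. arXiv:2606.23198.
- A. Bodin, N. Macris (2022). Gradient flow in the Gaussian covariate model. arXiv:2212.06757.
- B. Bordelon, C. Pehlevan (2025). Deep linear network training dynamics from random initialization. *ICML*.
- C. Dafermos (1979). The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.* 70.
- C. Gupta, S. Balakrishnan, A. Ramdas (2021). Path length bounds for gradient descent and flow. *JMLR* 22.
- A. Jacot et al. (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- Z. Ji, M. Telgarsky (2019). Gradient descent aligns the layers of deep linear networks. *ICLR*.
- A. Kumar, J. Haupt (2025). Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. *JMLR* 26.
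- D. Kunin et al. (2024). Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*.
- Z. Li, Y. Luo, K. Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization. *ICLR*.
- P. Marion, L. Chizat (2024). Deep linear networks for regression are implicitly regularized towards flat minima. *NeurIPS*.
- S. Martin, F. Bach, G. Biroli (2026). Silent alignment in two-layer linear networks: A high-dimensional perspective. arXiv:2610.29864.
- F. Rubio, X. Mestre (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.* 81.
- A. Saxe, J. McClelland, S. Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.
- C. Vega, C. Molinari, L. Rosasco, S. Villa (2026). Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040.
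- T. Watanabe, R. Karakida, J. Teramae (2026a). The impact of anisotropic covariance structure on the training dynamics and generalization error of linear networks. arXiv:2601.06961.
- T. Watanabe, R. Karakida, J. Teramae (2026b). Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.

## A Analysis of the Reduced Dynamics (Proof of Proposition 3.1)

The argument applies to any bounded self-adjoint $\Sigma\succeq0$ on a Hilbert space. In particular, it covers multiplication by $\lambda$ on $L^2(\nu)$, which Section 4 requires.

Equation (2) is locally Lipschitz. Regarding $k=N^p$ as given makes it linear, with solution $\phi_\Sigma b$. Hence $0<N(u)\le|b|u$, and the solution is global. Conversely, any solution of (4) produces a solution of (2), which proves uniqueness for (4).

**Step 1: The sign of $\psi_\lambda$.** Let $\tau(u)=\int_0^uk$. From (3) and the identity $e^{\lambda\tau(u)}=1+\int_0^u\lambda ke^{\lambda\tau}$,

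$$e^{\lambda\tau(u)}\psi_\lambda(u)=1-\lambda\int_0^u\big(k(u)-k(y)\big)e^{\lambda\tau(y)}dy.$$

Suppose $k$ is strictly increasing on $[0,u]$. As $\lambda$ increases, the right side decreases strictly from $1$ to $-\infty$. It also decreases in $u$. This proves (c) for as long as $N$ increases.

**Step 2: Monotonicity of $N$.** Let $P=NN'=\langle\bar w,\bar g\rangle=\int\lambda^2\phi_\lambda\psi_\lambda\,d\nu$. It is positive for small $u>0$. Suppose it has a first positive zero $u_1$.

At $u_1$ we have $k'=0$, so $\bar g'=-k\Sigma\bar g$. Step 1 gives $(\lambda-\lambda_*)\psi_\lambda\le0$. Therefore

$$P'(u_1)=|\bar g|^2-k\int\lambda^3\phi_\lambda\psi_\lambda\,d\nu\ \ge\ |\bar g|^2-k\lambda_*P(u_1)=|\bar g|^2.$$

A nonconstant solution cannot reach an equilibrium in finite time, so $P'(u_1)>0$. This contradicts $P>0$ on $(0,u_1)$. Thus $N$ is strictly increasing, and (c) holds for all $u$.

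**Step 3: Bounds on $\phi_\lambda$.** We drop the index $\lambda$, and note that the case $\lambda=0$ is trivial. Since $k$ increases,

$$\phi\ge\frac{1-e^{-\lambda ku}}{\lambda k}\ge\frac u{1+\lambda ku}.$$

The resulting bound is equivalent to $u\psi\le\phi$. So $\phi/u$ is nonincreasing, and by (4) so is $N/u$. This completes (a).

It follows that $uk'\le pk$ and

$$\int_y^uk\ge k(u)\int_y^u(x/u)^p\,dx\ge k(u)\frac{u-y}L.$$

Hence $\phi\le L/(\lambda k)$, that is, $\psi\ge-p$.

Now set $Z=u\psi+(L^2-1)\phi$. Using $\psi'=-\lambda k'\phi-\lambda k\psi$, $uk'\le pk$ and $\lambda k\phi=1-\psi$, we obtain

$$Z'\ge L(\psi+p)-\lambda kZ\ge-\lambda kZ.$$

Since $Z(0)=0$, we have $Z\ge0$. Thus $u|\psi|\le L^2\phi$, and (b) follows because $\bar g=\psi_\Sigma b$.

Finally, $|\psi_\lambda|\le\min\{p,L^3/(\lambda uk)\}$, which tends to $0$ for $\lambda>0$. Dominated convergence gives (d). ∎

## B Dimensionality Reduction to a Scalar Equation

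For $x,y\in\mathbb R^d$, put

$$v=x-y,\quad z=\nabla\Phi(x)-\nabla\Phi(y),\quad \Lambda=\max\{|x|,|y|\},\quad D=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),v\rangle.$$

We have $H(x)=|x|^p(I+p\,xx^\top/|x|^2)$, and

$$\begin{gathered}\langle v,z\rangle\ge\tfrac12\Lambda^p|v|^2,\qquad |z|\le L\Lambda^p|v|,\\ \|H(x)-H(y)\|\le C\Lambda^{p-1}|v|,\qquad c\Lambda^p|v|^2\le D\le C\Lambda^p|v|^2.\end{gathered} \tag{8}$$

The first bound follows from the identity

$$2\langle v,z\rangle=(|x|^p+|y|^p)|v|^2+(|x|^p-|y|^p)(|x|^2-|y|^2).$$

The next two follow by integrating derivatives along the segment from $y$ to $x$. For the last, use $D=\int_0^1(1-t)\,v^\top H(y+tv)v\,dt$, and note that $|y+tv|\ge\Lambda/2$ on the first or the last quarter of $[0,1]$.

### B.1 Approximate Rank-One Structure (Proof of Lemma 3.2)

By (1), the matrices $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are constant in time. Their norms are at most $s^2$.

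Starting from $r_L=1$, define $\alpha_j\ge0$ and unit vectors $r_{j-1}$ by $W_j^\top r_j=\alpha_jr_{j-1}$. If $\alpha_j=0$, choose $r_{j-1}$ arbitrarily. With $E_j=(I-r_jr_j^\top)W_j$,

$$W_j=\alpha_jr_jr_{j-1}^\top+E_j,\qquad W_j^\top W_j=\alpha_j^2r_{j-1}r_{j-1}^\top+E_j^\top E_j. \tag{9}$$

The conservation law then gives, for $2\le j\le L$,

$$\alpha_{j-1}^2\ge\alpha_j^2-s^2,\qquad \|E_{j-1}\|^2\le\|E_j\|^2+s^2,\qquad \|W_{j-1}\|^2\le\|W_j\|^2+s^2.$$

Since $E_L=0$, we get $\|E_j\|^2\le ps^2$ and $\alpha_L^2-ps^2\le\alpha_j^2\le\|W_j\|^2\le\alpha_L^2+ps^2$.

Moreover, $\theta=\alpha_1\cdots\alpha_Lr_0$. So $w=|w|r_0$, and $|w|$ is the geometric mean of the $\alpha_j$. Therefore

$$\big|\alpha_j^2-|w|^2\big|\le2ps^2,\qquad \|W_j\|^2\le|w|^2+2ps^2,\qquad \big\|W_j-|w|r_jr_{j-1}^\top\big\|\le Cs. \tag{10}$$

This proves the upper bound on the distance.

For the lower bound, let $\epsilon=\operatorname{dist}(\mathbf W,x)$. Telescoping the product gives $|\theta-\nabla\Phi(x)|\le L\epsilon(|x|+\epsilon)^p$. If $\max\{|w|,|x|\}\ge\epsilon$, the first bound in (8) yields $|w-x|\le C\epsilon$. Otherwise $|w-x|\le2\epsilon$.

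Now suppose $|w|^2\ge4Ls^2$. We have $\dot\theta=Kg$, where $K=\sum_j|W_{L:j+1}|^2\,W_{j-1:1}^\top W_{j-1:1}$. Here $|W_{L:j+1}|=\alpha_{j+1}\cdots\alpha_L$. For $i\ge1$, (9) and (10) give

$$W_{i:1}^\top W_{i:1}=(\alpha_1\cdots\alpha_i)^2r_0r_0^\top+O(s^2|w|^{2i-2}).$$

Hence $K=|w|^{2p}\big(I+p\,r_0r_0^\top+O(s^2/|w|^2)\big)$. Since $\dot w=H(w)^{-1}Kg$, this proves (6). ∎

We also record that, in the same regime, the number $\iota=|w|/\alpha_1$ satisfies

$$\iota\le2,\qquad w=\iota W_1^\top r_1,\qquad \dot W_1=\iota|w|^pr_1g^\top,\qquad \|W_1\|\le2|w|. \tag{11}$$

### B.2 Tracking without a Spectral Gap (Proof of Theorem 3.3(i) and (iii))

**Lemma B.1.** *There are $B,M\ge1$, depending only on $L$, with the following property. Put $\delta=Ms$. Suppose $|w(t_0)|=\delta$ and $|w|\ge\delta$ on $[t_0,t_1]$. Parameterize this interval by $u=\int_{t_0}^t|w|^p$. Then, throughout the interval,*

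$$|w(u)-\bar w(u)|<B\delta,\qquad \int_{u/2}^u|g-\bar g|\le Cs.$$

*Proof.* We first choose $B\ge2^L$, and then $M\ge2\sqrt L$ large in terms of $B$. In this proof, $C$ depends only on $L$, while $c_B$ and $C_B$ may also depend on $B$. None of them depends on $M$.

Use the notation of (8) with $x=w$ and $y=\bar w$, and let $h=g-\bar g=-\Sigma z$. By (6),

$$v'=-\Sigma z+f,\qquad |v(0)|=\delta.$$

Suppose there is a first $U$ with $|v(U)|=B\delta$. Put $R=N+B\delta$. Then $R$ is increasing and $R/u$ is nonincreasing. On $[0,U]$,

$$\Lambda\le R\le(1+2B)|w|,\qquad |\bar g|\le L^2R/u.$$

**Step 1: The perturbation on one timescale.** For large $M$, (6) gives $|f|\le|h|/(2L)+C_B\delta/u$. Also,

$$z'=H(w)(h+f)+\big(H(w)-H(\bar w)\big)\bar g.$$

Let $F=z^\top\Sigma z$, so that $F'=-2\langle h,z'\rangle$. By (8),

$$F'\le-c_BR^p|h|^2+C_BR^p\delta|h|/u,\qquad 0\le F\le|z||h|\le C_BR^p\delta|h|.$$

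Fix $0<u\le U$, and let $\vartheta(y)=y-u/4$ on $[u/4,u]$. On this interval $\vartheta(y)\le y$, and $R$ varies by a factor of at most $4$. Since $\int(\vartheta^2F)'\ge0$, we obtain

$$\int_{u/4}^u\vartheta^2|h|^2\le C_B\delta\int_{u/4}^u\vartheta|h|.$$

By Cauchy–Schwarz, $\int\vartheta|h|\le C_B\delta u$. Combining this with (6) and $|g|\le|h|+|\bar g|$ gives

$$\int_{u/2}^u|h|\le C_B\delta,\qquad \int_{u/2}^u|f|\le C_B\frac{s^2}{R(u)}. \tag{12}$$

**Step 2: A weak norm and a restart time.** Define

$$\zeta=\frac1{UR(U)^p},\qquad J=\zeta(\Sigma+\zeta I)^{-1},\qquad |x|_J^2=x^\top Jx.$$

Then $0\prec J\preceq I$ and $J\Sigma=\zeta(I-J)$. On $[0,U]$, the increasing function $G(u)=|Jb|+\zeta R(u)^L$ bounds both $|Jg|$ and $|J\bar g|$.

Integrating (2) gives $u|Jb|\le R+u\zeta R^L$. Since $u\zeta R^p\le1$,

$$uG(u)\le3R(u)\qquad(u\le U). \tag{13}$$

The function $uG(u)R(u)$ vanishes at $0$. At $U/2$ it is at least $2^{-L}R(U/2)^2\ge\delta^2$. We can therefore choose $u_0\in(0,U/2]$ with

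$$u_0G(u_0)R(u_0)=\delta^2.$$

First, both trajectories are still small in the weak norm at $u_0$. Let $\Delta W$ be the change in $W_1$ between clock values $0$ and $u_0$, and put $x=\Delta W^\top r_1(u_0)$. By (11), $|x|\le4R(u_0)$ and $|Jx|\le2u_0G(u_0)$. Hence $|x|_J^2\le|x||Jx|\le8\delta^2$.

At clock value $0$ we have $\|W_1\|\le2\delta$, so (11) gives $|w(u_0)|_J\le2(|x|_J+2\delta)\le10\delta$. Similarly, $|\bar w(u_0)|_J^2\le R(u_0)\,u_0G(u_0)=\delta^2$. Thus

$$|v(u_0)|_J\le11\delta. \tag{14}$$

Second, the perturbation after $u_0$ is summable. For $u_0\le u\le U$, (13) gives

$$R(u)^2\ge R(u_0)\,\frac{uG(u_0)}3=\frac{\delta^2u}{3u_0}.$$

Sum (12) over the values $u=2^{-i}U\ge u_0$. The series is geometric, so for large $M$,

$$\int_{u_0}^U|f|\le C_B\frac{s^2}\delta=\frac{C_B}{M^2}\,\delta\le\delta. \tag{15}$$

**Step 3: Stability in the weak norm.** We have

$$\tfrac12\big(|v|_J^2\big)'=-\zeta\langle v,z\rangle+\zeta\langle Jv,z\rangle+\langle Jv,f\rangle.$$

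Use (8), the bounds $|Jv|\le|v|_J$ and $\zeta\Lambda^p\le1/U$, and Young's inequality. This gives

$$\tfrac12\big(|v|_J^2\big)'\le-\frac\zeta4\Lambda^p|v|^2+\frac{L^2}U|v|_J^2+|v|_J|f|.$$

By (14), (15) and Gronwall's inequality, $|v|_J\le C\delta$ on $[u_0,U]$. Integrating the inequality then gives $\zeta\int_{u_0}^U\Lambda^p|v|^2\le C\delta^2$. By (8), some $u_1\in[U/2,U]$ therefore satisfies

$$D(u_1)\le CR(U)^p\delta^2.$$

**Step 4: Return to the Euclidean norm.** Differentiating $D$ gives

$$D'=-z^\top\Sigma z+\langle z,f\rangle+\langle z-H(\bar w)v,\bar g\rangle.$$

By (8), $|z-H(\bar w)v|\le C\Lambda^{p-1}|v|^2$. Since $|\bar g|\le L^2\Lambda/u$,

$$D'\le CR(U)^{p/2}\sqrt D\,|f|+CD/u.$$

Gronwall's inequality on $[u_1,U]$, together with (15), yields $D(U)\le CR(U)^p\delta^2$.

On the other hand, $\Lambda(U)\ge\max\{N(U),B\delta/2\}\ge R(U)/3$. So $D(U)\ge cR(U)^pB^2\delta^2$. These two bounds force $B\le C_*$, where $C_*$ depends only on $L$. Choosing $B>C_*$ gives a contradiction.

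Thus $|v|<B\delta$ throughout. Step 1 then applies on the whole interval and gives the second claim. ∎

*Proof of (i).* We have $|w(0)|\le s<\delta$. Hence $\{t:|w(t)|>\delta\}$ is a union of open intervals, and Lemma B.1 applies on each of them.

At the right end of a bounded interval, $|w|=\delta$, so $N\le(B+1)\delta$ there. Since $N$ increases, $|w|\le(2B+1)\delta$ on that whole interval.

Let $t_0$ be the left end of the unbounded interval, or $t_0=\infty$ if there is none. Then

$$|w(t)-\bar w(u(t))|\le C_0s\qquad(t\ge0), \tag{16}$$

with $C_0=(2B+1)M$. Lemma 3.2 completes the proof. ∎

*Proof of (iii).* Suppose $t_0=\infty$. Then all weights stay $O(s)$. Once $\mathcal L<0$, monotonicity of the loss keeps $|\theta|$ away from zero. The same is then true of $|W_{L:2}|\ge|\theta|/\|W_1\|$.

Since $\dot{\mathcal L}\le-|W_{L:2}|^2|g|^2$, we have $g\to0$ along a sequence of times. Along it, $\Sigma^+\Sigma\theta\to\beta_\circ$. Hence $|\beta_\circ|\le(C_0s)^L$, contrary to the hypothesis when $C_L\ge C_0$. ∎

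### B.3 Return to Physical Time (Proof of Theorem 3.3(ii))

Let $\ell_*=(|b|/\|\Sigma\|)^{1/L}$. Divide the weights by $\ell_*$ and multiply time by $|b|\ell_*^{L-2}$. This preserves $\chi$ and the claim, and reduces us to

$$\|\Sigma\|=|b|=1,\qquad u/2\le N(u)\le u\ \text{ on }[0,1],\qquad N\le\chi^{1/L}. \tag{17}$$

By (16), it suffices to bound $|\bar w(u(t))-\omega(t-T)|$. If $t_0=\infty$, take $T=\infty$. Otherwise, this difference is at most $2\chi^{1/L}\le2\chi^{p/L}$ for every $T$, so we may assume that $s$ is below a small constant.

Let $t(u)$ be the inverse of the clock. Take any $T$ such that

$$T=t(\tfrac12)-\mathcal T(\tfrac12)+O(s). \tag{18}$$

The timing error $\Delta(u)=t(u)-T-\mathcal T(u)$ satisfies $\Delta'=|w|^{-p}-N^{-p}$. By (16), $|\Delta'|\le CsN^{-L}$ for $u\ge4C_0s$. For $\frac12\le y\le u$, we have $N(y)\ge\max\{\frac14,\,yN(u)/u\}$. Integrating from $\frac12$ therefore gives

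$$|\Delta(u)|\le Csu^{-p}\quad(4C_0s\le u\le\tfrac12),\qquad |\Delta(u)|\le\frac{Csu}{N(u)}\quad(u\ge\tfrac12).$$

Put $\epsilon=|\Delta|N^p/u$. If $\epsilon\le2^{-L}$, Proposition 3.1(a) shows that $\mathcal T(u)+\Delta$ lies in $[\mathcal T(u/2),\mathcal T(2u)]$. On that interval, $|\dot\omega|\le CN(u)^L/u$. Hence

$$|\omega(t(u)-T)-\bar w(u)|\le C\epsilon N(u). \tag{19}$$

Choose $C_1\ge4C_0$ large, and distinguish three cases.

- If $C_1s\le u\le\frac12$, then $\epsilon\le Cs/u\le2^{-L}$. So (19) gives the bound $Cs$.
- If $t\le t(C_1s)$, both $|\bar w(u(t))|$ and $|\omega(t-T)|$ are $O(s)$, by monotonicity and the first case.
- If $u\ge\frac12$, then $\epsilon\le Cs\chi^{(p-1)/L}$. The difference is at most $C\epsilon\chi^{1/L}$, by (19) when $\epsilon\le2^{-L}$ and by the bound $2\chi^{1/L}$ otherwise. It is therefore at most $Cs\chi^{p/L}$. ∎

### B.4 Optimality (Proof of Proposition 3.4)

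Take $\Sigma=\operatorname{diag}(1,\lambda)$ and $\beta=(1,X)$. We fix $X$ and a small $s\le\frac18$, and let $\lambda\downarrow0$. Then $\chi\to\sqrt{1+X^2}\in(X,2X)$. In the estimates below, $c$ and $C$ may depend on $X$.

Start from a rank-one network with state $(0,s)$. Both its state $w=(x,y)$ and $\omega$ solve

$$\dot x=|w|^p(1-|w|^px),\qquad \dot y=\lambda|w|^p(X-|w|^py).$$

Let $t_a$ and $\bar t_a$ be the first times at which $x=\frac12$ for $w$ and $\omega$, respectively. In the clock $u$, we have $x'\ge\frac12$ until then. So at these times $y$ equals $s+O(\lambda X)$ and $O(\lambda X)$, respectively.

**Step 1: The slow motion.** Let $x_*(y)\in(0,1]$ solve $(x^2+y^2)^{p/2}x=1$. After the above times, both trajectories stay in the invariant rectangle

$$\min\{\tfrac12,x_*(X^{1/L})\}\le x\le1,\qquad 0\le y\le X^{1/L}.$$

There, $\dot x$ has the sign of $x_*(y)-x$ and has size at least $c|x-x_*(y)|$, while $|\dot y|\le C\lambda$. In the slow time $\tau=\lambda(t-t_a)$, this gives $|x-x_*(y)|\le C(e^{-c\tau/\lambda}+\lambda)$. The same holds for $\omega$, with $\bar t_a$ in place of $t_a$.

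By Gronwall's inequality, the second coordinates converge uniformly on compact $\tau$-intervals to $Y(\tau;s)$ and $Y(\tau;0)$. Here $Y$ is the flow of

$$\frac{dY}{d\tau}=\Psi(Y),\qquad \Psi(y)=\frac1{x_*(y)}\Big(X-\frac y{x_*(y)}\Big).$$

Let $y_1$ solve $y_1/x_*(y_1)=X/2$. Then $\Psi>0$ on $[0,y_1]$, so $Y(\tau_1;0)=y_1$ for some $\tau_1$. At the point $(x_*(y_1),y_1)$ we have $|w|^L\ge X/2$. Hence

$$\partial_yY(\tau_1;0)=\frac{\Psi(y_1)}{\Psi(0)}\ge\frac12\Big(\frac X2\Big)^{p/L}\ge\frac{X^{p/L}}4.$$

For small $s$, it follows that $Y(\tau_1;s)-Y(\tau_1;0)\ge sX^{p/L}/5$.

**Step 2: No delay removes this gap.** Suppose $\sup_t|w(t)-\omega(t-T)|\le\frac18$. Then $|\omega(t_a-T)|$ and $|\omega(\bar t_a)|$ both lie in $[\frac38,\frac34]$. The norm of $\omega$ is monotone, and in this range its first coordinate grows at rate at least $\frac14(\frac38)^p$. Hence $|t_a-T-\bar t_a|\le C$.

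Such a shift changes $y$ by at most $C\lambda$. So for small $\lambda$, the error at time $t_a+\tau_1/\lambda$ is at least $sX^{p/L}/6$.

Thus, for every $T$, the supremum is at least $\min\{\frac18,sX^{p/L}/6\}$. The lower bound in Lemma 3.2 finishes the proof. ∎

## C Two-Layer Networks (Proof of Theorem 3.5)

In this section, constants may depend on $\eta$. For the stated $T$, the curve $\omega(t-T)$ is the unique translate of $\omega$ whose norm is asymptotic to $|q_0|e^{|b|t}$ at $-\infty$. This description is preserved by rescaling, so we may assume (17).

Write $r=r_1(t)$, and evaluate reference quantities at $u=u(t)$. By (10) and (16),

$$a=Nr+O(s),\qquad W=r\bar w^\top+O(s). \tag{20}$$

### C.1 The Delay (Proof of Part (i))

Let $q=(a+Wb)/2$. Then $\dot q=q-\frac12(W+ab^\top)\Sigma\theta$. Define

$$\bar q=\frac{N+b^\top\bar w}2\in\Big[\frac N2,N\Big],\qquad \ell=\frac{(\bar w+Nb)^\top\Sigma\bar\theta}{2\bar q},\qquad \ell(0)=0.$$

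We have $|\ell|\le2N^2$. By (20),

$$q=\bar qr+O(s),\qquad \dot q=(1-\ell)q+O\big(s(N+s)^2\big).$$

Put $S(t)=t-\int_0^t\ell\,dt'$. While $u\le\frac12$, we have $\dot S\ge\frac12$. As long as also $|e^{-S}q-q_0|\le|q_0|/2$, we have $N+s\le Cse^S\le C|q|\le C$. Variation of constants then gives

$$|e^{-S}q-q_0|\le Cs^3\int_0^te^S\le Cs^3e^{S(t)}\le Cs^2. \tag{21}$$

For small $s$, this improves the assumed bound. So (21) holds for as long as $u\le\frac12$. Since $se^{t/2}\le C$ during that period, the time $t_c=t(\frac12)$ is finite, and

$$S(t_c)=\log\bar q(\tfrac12)-\log|q_0|+O(s).$$

On $[t_0,t_c]$ we have $|w|\ge Ms$, so $N\le C|w|$ by (16). Therefore

$$\int_0^{t_c}\ell\,dt=\int_0^{1/2}\frac\ell{|w|}\,du=\int_0^{1/2}\frac\ell N\,du+O(s).$$

Along $\omega$, the equation $\dot{\bar q}=(1-\ell)\bar q$ is exact, and $\bar qe^{-t}\to1$ as $t\to-\infty$. Hence

$$\log\bar q(\tfrac12)=\mathcal T(\tfrac12)-\int_0^{1/2}\frac\ell N\,du.$$

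The last three displays give $t_c-\mathcal T(\frac12)=\log(1/|q_0|)+O(s)$. This is (18), so Appendix B.3 proves (i). ∎

### C.2 The Hidden Direction (Proof of Part (ii))

For $t\le t_c$, (21) gives $q=|q|\hat r+O(s)$, and hence $N|r-\hat r|\le Cs$. It remains to show that $|r(u)-r(\frac12)|\le Cs$ for $u\ge\frac12$. The claim then follows from (20), part (i) and $N\le\sqrt\chi$.

For $u\ge\frac12$, we have $|a|,|w|\ge N/2\ge\frac18$. Put $\xi=g/|w|$ and $\bar\xi=\bar g/N$. For any fixed projection $P$, the pair $(y,Y)=(Pa,PW)$ solves the linear system

$$y'=Y\xi,\qquad Y'=y\xi^\top. \tag{22}$$

**Step 1: Replacing $\xi$ by $\bar\xi$.** Lemma B.1, (16) and Proposition 3.1(b) give $\int_{u/2}^u|\xi-\bar\xi|\le Cs$ for $u\ge1$. Summing over dyadic intervals,

$$\int_{1/2}^{\kappa^2}|\xi-\bar\xi|\le Cs(1+\log\kappa)\le C.$$

For the tail, let $\mathcal E=g^\top\Sigma^+g$. Then $|g|^2\le\mathcal E\le\kappa|g|^2$, and

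$$\mathcal E'=-2\langle g,\theta'\rangle\le-2|a|^2|g|^2/|w|\le-c\,\mathcal E/\kappa.$$

Since $|g(\frac12)|\le C$, we get $|g|\le C\sqrt\kappa\,e^{-cu/\kappa}$. The same bound holds for $\bar g$. The integral beyond $\kappa^2$ is therefore at most $C\kappa^{3/2}e^{-c\kappa}\le C$. Altogether,

$$\int_{1/2}^\infty|\xi-\bar\xi|\le C. \tag{23}$$

**Step 2: The reference propagator.** Split $[\frac12,\infty)$ into intervals $I_j$ with left ends $u_j$ defined by $N(u_j)=2^jN(\frac12)$. The last interval is unbounded. In an eigenbasis of $\Sigma$, put $V_i=\int_{I_j}|\bar\xi_i|$.

By Proposition 3.1(c), each $\phi_\lambda$ is unimodal. Its variation on an interval is thus at most twice its supremum there. By (b), $\phi_\lambda(u)\le5\phi_\lambda(U)$ whenever $u\le U$ both lie in $I_j$. Hence

$$\sum_i\Big(\int_{u_j}^U|\bar\xi_i|\Big)^2\le\frac{100\,N(U)^2}{N(u_j)^2}\le400,$$

and so $\sum_iV_i^2\le400$.

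Consider (22) with $\bar\xi$ in place of $\xi$, started from $(y_0,Y_0)$ at any $u_*\in I_j$. Eliminating $Y$ gives

$$y(u)=y_0+Y_0\int_{u_*}^u\bar\xi+\int_{u_*}^uy(x)\Big\langle\bar\xi(x),\int_x^u\bar\xi\Big\rangle dx.$$

On $I_j$, the kernel is bounded by $\sum_iV_i|\bar\xi_i(x)|$, whose integral is at most $400$. Gronwall's inequality gives $|y|\le C(|y_0|+\|Y_0\|)$. Also, $\|Y-Y_0\|_F\le20\sup|y|$. So the propagator is bounded on $I_j$ by an absolute constant, in the norm $|y|+\|Y\|$.

**Step 3: Summing the rotations.** By (23), variation of constants and Gronwall's inequality, the propagator of (22) itself is bounded by $C$ on each $I_j$.

Take $P=I-r(u_j)r(u_j)^\top$. At $u_j$ we have $Pa=0$ and $\|PW\|=\|E_1\|\le s$. Hence $|Pa|\le Cs$ on $I_j$. Since $r=a/|a|$ is continuous and $s$ is small,

$$|r-r(u_j)|\le Cs/N(u_j)\le C2^{-j}s\quad\text{on }I_j.$$

Summing over $j$ completes the proof. ∎

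## D Derivation of the Generalization Error (Proof of Theorem 4.1)

Here constants may depend on $\sigma,\rho,\gamma,\gamma'$, and all limits hold almost surely. Let $\hat\Sigma$ be the sample covariance, and let $b_n=\hat\Sigma\beta$. We use two published results.

1. (Bai and Yin, 1993.) For an $n\times d$ standard Gaussian matrix $Z$ with $d/n\to\gamma$, the largest eigenvalue of $Z^\top Z/n$ tends to $(1+\sqrt\gamma)^2$. If $\gamma\ne1$, its smallest nonzero eigenvalue tends to $(1-\sqrt\gamma)^2$.
2. (Rubio and Mestre, 2011, Theorem 1.) For $z>0$ and deterministic unit vectors $x,y$,
$$z\,x^\top(\hat\Sigma+zI)^{-1}y-Q_n\,x^\top(\Sigma_\star+Q_nI)^{-1}y\to0,$$
where $Q_n>0$ solves $1=z/Q_n+n^{-1}\operatorname{Tr}[\Sigma_\star(\Sigma_\star+Q_nI)^{-1}]$.

**Step 1: Spectral measures.** By the first result, $\|\hat\Sigma\|\le C$ for large $n$. The spike contributes at most $1/n$ to the equation for $Q_n$, so $Q_n\to Q$. By the second result, the spectral measure $\nu_n$ of $\beta$ converges weakly to $\nu$. Likewise,

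$$\mu^\top F(\hat\Sigma)\beta\to A\int F\,d\nu_\parallel$$

for every continuous $F$. The measures in (7) exist and have compact support, since they are the limits for $\mu$ and for a unit vector orthogonal to $\mu$. In particular, $|b_n|\to b_\infty\ge\sigma^2$ and $\chi\le\|\hat\Sigma\|/|b_n|\le C$.

**Step 2: Reduction to the reference trajectory.** For large $n$, the initialization has scale $(2+\sqrt{\gamma'})s$. Given the data, $2q_0$ is centered Gaussian with covariance $s^2(1/m+1/d)I_m$. Hence $|q_0|\to\frac s2\sqrt{1+\gamma'}$.

Theorem 3.5(i) therefore applies for $s\le s_0$, with delays $T_n\to T_s$. Let $\bar{\mathcal R}_n(t)$ be the generalization error of the empirical reference predictor $\bar\theta_n$ at $u=\mathcal T_n^{-1}(t-T_n)$. Then $\sup_t|\mathcal R_n-\bar{\mathcal R}_n|\le Cs$, and

$$\bar{\mathcal R}_n=\sigma^2\int\psi_{n,\lambda}^2\,d\nu_n+\sigma^2\rho\big(\mu^\top\psi_{n,\hat\Sigma}\,\beta\big)^2.$$

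**Step 3: Bounded times.** We have $0\le N_n'\le N_n/u\le|b_n|$, so the functions $N_n$ are equicontinuous. Every locally uniform limit solves (4) for $\nu$. By uniqueness, $N_n\to N$. Thus $\psi_n\to\psi$ locally uniformly in $(u,\lambda)$.

Dominated convergence in (5) gives $\mathcal T_n\to\mathcal T$ locally uniformly, and the same follows for the inverses. Consequently, $\bar{\mathcal R}_n(t)\to\mathcal R(t-T_s)$ uniformly on bounded intervals.

**Step 4: Late times.** For $u\ge U\ge1$ and $\epsilon>0$, Proposition 3.1(b) gives

$$|\bar\theta_n(u)-\bar\theta_n(\infty)|^2=\int_{\lambda>0}\psi_{n,\lambda}(u)^2\,d\nu_n\le\nu_n((0,\epsilon])+\frac C{(\epsilon U)^2}.$$

We claim that $\lim_{\epsilon\to0}\limsup_n\nu_n((0,\epsilon])=0$. If $\gamma\ne1$, the nonzero eigenvalues of $\hat\Sigma$ stay away from zero, by the first result and $\Sigma_\star\succeq\sigma^2I$. If $\gamma=1$, then $Q(0+)=0$, so $\nu(\{0\})=0$ by (7). The claim then follows from weak convergence.

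Hence the oscillation of $\bar{\mathcal R}_n$ on $[t_1,\infty)$ tends to zero as $n\to\infty$ and then $t_1\to\infty$. The function $\mathcal R$ has a limit at infinity, by dominated convergence. Together with Step 3, this gives

$$\sup_{t\ge0}|\bar{\mathcal R}_n(t)-\mathcal R(t-T_s)|\to0.$$

Combining this with Step 2 proves the theorem. ∎
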